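# Smoothing Equations that Preserve Only the Global Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lau and Kwong proved that the global minima of a uniformly continuous cost function survive under the smoothing equation $u_t=\min\{0,\Delta u\}$. We study what happens to the other minima, for all equations $u_t=F(D^2u)$ in which $F$ is Lipschitz, degenerate elliptic, positively homogeneous of degree one, rotation invariant and zero at the identity. Our cost functions are continuous, grow at most polynomially and attain their infimum. We give a necessary and sufficient condition on $F$ for no local minimum ever to be created or moved. We give another for each non-global minimum to be removed in finite time, namely the convergence of a logarithmic integral. In two or more variables, the equation of Lau and Kwong has only the first property, and the convexifying equation of Carlier and Galichon has only the second. We construct an equation with both. Under it, if the cost function has finitely many non-global minima, the local minima of the smoothed function are after a finite time exactly the global minima of the cost function. For cost functions with Lipschitz gradient, we also bound the worst-case removal time from above and below.

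**Key words:** diffusion equation, global optimization, local minima, smoothing method, viscosity solution

## 1. Introduction

A smoothing method deforms a cost function $f$ into a function on which local search is more likely to succeed. The best known deformation is the heat flow [11,13]. It displaces the minima, so a minimum of the smoothed function has to be traced back to $f$, and the trace may end at a point that is not globally optimal.

Lau and Kwong [10] avoided this displacement by using the equation

$$u_t=\min\{0,\Delta u\},\qquad u(0,\cdot)=f. \tag{1}$$

Their main result [10, Proposition 3.7] says that, for uniformly continuous $f$, a global minimum of $u(t_1,\cdot)$ remains a global minimum, with the same value, at all later times. It does not say whether new minima can appear. They also left open when the unwanted minima disappear.

A second line of work aims at the convex envelope of $f$. Following Vese [14], Carlier and Galichon [5] considered

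$$u_t=\min\{0,\lambda_1(D^2u)\}, \tag{2}$$

where $\lambda_1$ is the smallest eigenvalue. They assumed that $f$ is $C^{1,1}$, superlinear and equal to its convex envelope outside a ball. They proved that $u(t,\cdot)$ tends to the envelope exponentially fast, and that an associated gradient flow tends to a minimum of the envelope. These conclusions are asymptotic, and a minimum of the envelope need not be a minimum of $f$.

For optimization, one would like two properties in addition to the survival of global minima.

- **No creation.** Every local minimum of $u(t,\cdot)$ is a local minimum of $f$, with the same value.
- **Removal.** Every non-global local minimum of $f$ ceases, in finite time, to be a local minimum with its original value.

In this paper we characterize both properties for the equations $u_t=F(D^2u)$ with $F$ Lipschitz, degenerate elliptic, positively homogeneous of degree one, rotation invariant and $F(I)=0$. The cost functions are all continuous functions of polynomial growth that attain their infimum. Theorem 3.12 states that no creation holds for all of them if and only if

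$$\lim_{\gamma\to\infty}F(\operatorname{diag}(\gamma,-1,\dots,-1))=0,$$

and that removal holds for all of them if and only if

$$\int_0^1\log\bigl|F(\operatorname{diag}(-\eta,1,\dots,1))\bigr|\,d\eta>-\infty .$$

For $C^1$ cost functions, the exact condition for removal is weaker: the integrand must be finite for each $\eta\in(0,1]$.

Applied to (1), the theorem turns the inclusion proved in [10] into an equality of the sets of global minima, and shows that the set of all local minima can only shrink. It also shows that (1) has the removal property in one variable and lacks it in two or more. In two or more variables, (2) has the removal property, but it can turn a strict local maximum into a global minimum. The equation

$$u_t=\min_{0\le a\le1}\Bigl\{a\,\lambda_1(D^2u)+a^2\bigl(\Delta u-\lambda_1(D^2u)\bigr)\Bigr\} \tag{3}$$

has both properties in every dimension. To our knowledge, no smoothing equation was previously known to have both in more than one variable.

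Several other works are close to ours. Akagi and Kimura [1] studied well-posedness and long-time behavior for (1), up to a change of sign, on bounded domains. Alfaro and Birindelli [2] and Blanc, Esteve and Rossi [4] found that flows driven by small Hessian eigenvalues can flatten a function in finite time, and our example of creation uses this mechanism. Harvey and Lawson [9] characterized the elliptic strong maximum principle by testing an invariant operator on Hessians of radial functions. We share this point of view, although our questions and criteria are different.

Section 2 explains the form of (3). Section 3 proves the characterization and applies it to examples. Section 4 estimates the time needed to remove a minimum, and Section 5 concludes. Standard arguments on viscosity solutions are collected in Appendix A.

## 2. Heat Diffusion with a Directional Source

This section is informal and is not used in the proofs. Equation (1) is the heat equation with a source that cancels the diffusion wherever $\Delta u\ge0$. Consider a mountain pass between two basins. The function is concave along the path through the pass and convex across it. If the walls are steep, then $\Delta u\ge 0$, and the pass is not lowered.

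Equation (2) diffuses only along the most concave direction and ignores the walls. It lowers every such pass. However, a hill enclosed by a circular valley is then leveled completely in finite time, and all its points become minima.

Equation (3) lies between the two. Write $\Sigma=\Delta u-\lambda_1$ for the total curvature of the walls. Minimizing over $a$ gives

$$u_t=\begin{cases}0,&\lambda_1\ge0,\\ -\lambda_1^2/(4\Sigma),&-2\Sigma<\lambda_1<0,\\ \Delta u,&\text{otherwise.}\end{cases}$$

Walls of finite steepness slow the evolution without stopping it, which leads to removal. Infinitely steep walls do stop it, which prevents creation. The next section makes both statements precise.

## 3. Theoretical Study

We first fix the class of problems and list the tools. We then prove a sequence of propositions, which together give the main theorem. Examples close the section.

### 3.1. PROBLEM FORMULATIONS

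A **minimum** means a local minimum point, not necessarily strict. An **initial function** is a continuous function $f:\mathbb R^n\to\mathbb R$ that attains its infimum and satisfies $|f(x)|\le C(1+|x|)^m$ for some $C$ and $m$. We write $f^*=\min f$ and $G=\{f=f^*\}$. The hypotheses (U1)–(U3) of [10] amount to uniform continuity, which we do not require.

Let $S^n$ be the space of symmetric $n\times n$ matrices. We call $F:S^n\to\mathbb R$ **admissible** if

- (F1) $F$ is Lipschitz, and $F(X)\le F(Y)$ whenever $X\le Y$;
- (F2) $F(cX)=cF(X)$ for $c\ge0$;
- (F3) $F(O^{\mathsf T}XO)=F(X)$ for every orthogonal matrix $O$;
- (F4) $F(I)=0$.

Conditions (F2) and (F3) make the method independent of the unit of cost and of the choice of orthonormal axes. Given (F1)–(F3), condition (F4) is necessary for preserving the optimal value, because $|x|^2/2+tF(I)$ solves $u_t=F(D^2u)$. Since $X\le\|X\|I$, an admissible operator satisfies $F\le0$ everywhere, and $F(X)=0$ for $X\ge0$.

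Throughout, $F$ is admissible, and the **smoothing problem** is

$$u_t=F(D^2u)\ \text{ on }(0,\infty)\times\mathbb R^n,\qquad u(0,\cdot)=f. \tag{4}$$

Let $M(t)$ be the set of minima of $u(t,\cdot)$. The set of **preserved minima** is

$$P(t)=\{x\in M(t):u(t,x)=f(x)\}.$$

For a unit vector $e$ and $\eta,\gamma\ge0$, define

$$\beta(\eta)=-F\bigl(I-(1+\eta)ee^{\mathsf T}\bigr),\qquad k(\gamma)=-F\bigl(-I+\gamma ee^{\mathsf T}\bigr),\qquad \kappa=\lim_{\gamma\to\infty}k(\gamma).$$

These quantities do not depend on $e$. The limit exists because $k$ is nonnegative and nonincreasing. The function $\beta$ is Lipschitz and nondecreasing, with $\beta(0)=0$. From $\operatorname{diag}(-c\eta,1,\dots,1)\ge c\operatorname{diag}(-\eta,1,\dots,1)$ we obtain

$$\beta(c\eta)\le c\,\beta(\eta),\qquad 0\le c\le1. \tag{5}$$

We write $\beta>0$ when $\beta(\eta)>0$ for every $\eta>0$. In that case (5) shows that $\beta$ is an increasing homeomorphism of $[0,\infty)$.

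At $|x|=r>0$, the Hessian of $V(x)=v(|x|)$ has the eigenvalue $v''$ once and the eigenvalue $v'/r$ with multiplicity $n-1$. Hence

$$F(D^2V)=-\frac{v'}{r}\,\beta\Bigl(-\frac{rv''}{v'}\Bigr)\qquad\text{whenever }v'>0\ge v''. \tag{6}$$

### 3.2. TOOLS FROM THE THEORY OF VISCOSITY SOLUTIONS

Solutions are understood in the viscosity sense. A function of $(t,x)$ has polynomial growth if it satisfies a bound $C(1+|x|)^m$ in absolute value on each bounded time interval. The next three propositions follow from standard arguments, which are given in Appendix A.

**PROPOSITION 3.1** (Comparison). *Let $\mu$ be a subsolution and $\omega$ a supersolution of $u_t=F(D^2u)$, both of polynomial growth. If $\mu(0,\cdot)\le\omega(0,\cdot)$, then $\mu\le\omega$.*

**PROPOSITION 3.2** (Existence and uniqueness). *For every initial function, (4) has exactly one continuous solution $u$ of polynomial growth. It satisfies $f^*\le u(t,x)\le f(x)$.*

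**PROPOSITION 3.3** (Barriers). *Let $u$ be this solution. Let $K\subset[0,T]\times\mathbb R^n$ be compact, and let $\Omega\subset K$ be open in $\mathbb R^{1+n}$. Suppose that $W:K\to\mathbb R$ is lower semicontinuous, is $C^{1,2}$ in $\Omega$, and satisfies $W_t\ge F(D^2W)$ in $\Omega$. If $u\le W$ on $(K\setminus\Omega)\cap\{t<T\}$, then $u\le W$ on $K\cap\{t<T\}$.*

*Likewise, if $W$ is upper semicontinuous and $W_t\le F(D^2W)$ in $\Omega$, the same implication holds with $u\ge W$ in place of $u\le W$.*

In each application below, the conclusion extends to $t=T$ by continuity.

### 3.3. MAIN RESULTS

We begin by extending the result of [10] to the present class. The time-shift argument is taken from [10, Proposition 3.6].

**PROPOSITION 3.4** (Monotonicity). *The solution is nonincreasing in $t$, and $\min u(t,\cdot)=f^*$. Moreover $G\subset P(t_2)\subset P(t_1)$ for $0\le t_1\le t_2$.*

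*Proof.* For $s>0$, the function $u(\cdot+s,\cdot)$ is a solution whose initial values are at most $f$. By comparison it is at most $u$. The bounds $f^*\le u\le f$ give $\min u(t,\cdot)=f^*$ and $G\subset P(t)$.

If $x\in P(t_2)$, then $f(x)=u(t_2,x)\le u(t_1,x)\le f(x)$. Also $u(t_1,\cdot)\ge u(t_2,\cdot)\ge f(x)$ near $x$. Thus $x\in P(t_1)$. □

In particular, every point of $P(t)$ is a minimum of $f$. So no creation means $M(t)=P(t)$ for all $t$, and removal means $\bigcap_tP(t)=G$.

#### 3.3.1. *Creation of Minima*

The strong minimum principle fails for every admissible $F$, since $|x|^2$ is a stationary solution. Nevertheless, the usual barrier argument for propagation in time (see [8,12]) can be adapted, provided that the support of the barrier is allowed to shrink slowly.

**PROPOSITION 3.5** (No creation). *If $\kappa=0$, then $M(t)=P(t)$ for every initial function and every $t\ge0$.*

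*Proof.* Let $T>0$. After a translation, suppose that $0\in M(T)$ and that $m:=u(T,0)<f(0)$. Choose $r>0$, and then $\epsilon>0$, such that $u(T,x)\ge m$ and $f(x)\ge m+\epsilon r^4$ for $|x|\le r$. By monotonicity, $u(t,x)\ge m$ for $0\le t\le T$ and $|x|\le r$.

Put $c=r^2/(2T)$. Since $\kappa=0$, there is $\gamma_0\ge 0$ with $4k(\gamma_0)\le2c$. Define

$$N=\frac{4k(0)(2+\gamma_0)}{r^2},\qquad \psi=r^2-ct-|x|^2,\qquad W=m+\epsilon e^{-Nt}\psi^2 .$$

We use $K=\{0\le t\le T,\ \psi\ge0\}$ and $\Omega=\{0<t<T,\ \psi>0\}$. In $\Omega$ we have $D^2(\psi^2)=4\psi(-I+2xx^{\mathsf T}/\psi)$. With $\gamma=2|x|^2/\psi$, it follows that

$$W_t-F(D^2W)=\epsilon e^{-Nt}\psi\,\bigl[4k(\gamma)-2c-N\psi\bigr].$$

If $\gamma\ge\gamma_0$, then $4k(\gamma)\le 2c$. If $\gamma<\gamma_0$, then $\psi(1+\gamma/2)=r^2-ct\ge r^2/2$ gives $\psi\ge r^2/(2+\gamma_0)$, so that $N\psi\ge4k(0)\ge4k(\gamma)$. In both cases the bracket is nonpositive.

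We have $W\le u$ at the points of $K$ where $t=0$ or $\psi=0$. Proposition 3.3 therefore yields

$$m=u(T,0)\ge W(T,0)=m+\tfrac14\epsilon e^{-NT}r^4,$$

which is a contradiction. □

The converse uses a radial profile transported inward, as in [2].

**PROPOSITION 3.6** (Creation). *Let $\kappa>0$ and $f(x)=(1-|x|^2)^2$. For $t\ge1/\kappa$, every point of the closed unit ball is a global minimum of $u(t,\cdot)$. This includes the origin, which is a strict local maximum of $f$.*

*Proof.* Let $\psi=2-2\kappa t-|x|^2$ and $W=(\max\{\psi,0\})^3$. This function is $C^2$. Where $\psi>0$,

$$F(D^2W)=-6\psi^2\,k(4|x|^2/\psi)\le-6\kappa\psi^2=W_t ,$$

and elsewhere both sides vanish. For $|x|\le1$ we have $W(0,x)\ge1\ge f(x)$. For $|x|=1$ we have $u=0\le W$. Proposition 3.3 gives $0\le u\le W$ for $|x|\le1$, and $W=0$ for $t\ge1/\kappa$. □

#### 3.3.2. *Removal of Minima of Smooth Functions*

Write $x=(x_1,x')$, where $x'$ is absent if $n=1$. The following barrier is a time-dependent version of a test function of Alvarez, Lasry and Lions [3], which also appears in [5].

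**PROPOSITION 3.7** (Decay along a segment). *Let $Z=\{|x_1|\le R,\ |x'|\le R'\}$ with $R,R'>0$. Let $\ell$ be affine and $A>0$. Suppose that*

$$f\le\ell+\tfrac A2\bigl(R^2-x_1^2+|x'|^2\bigr)\ \text{ in }Z,\qquad f\le\ell+\tfrac A2|x'|^2\ \text{ on }\partial Z. \tag{7}$$

*Let $\eta(t)$ solve $\eta'=-2\beta(\eta)/R^2$ with $\eta(0)=1$. Then*

$$u(t,x)\le\ell(x)+\tfrac A2\bigl(\eta(t)(R^2-x_1^2)+|x'|^2\bigr),\qquad t\ge0,\ x\in Z.$$

*Proof.* Since $\beta$ is Lipschitz and $\beta(0)=0$, the function $\eta$ exists and is positive for all $t\ge0$. Let $W$ be the asserted upper bound. In $Z$,

$$W_t=-A\beta(\eta)\bigl(1-x_1^2/R^2\bigr)\ge-A\beta(\eta)=F(D^2W).$$

By (7), $u\le f\le W$ for $t=0$ and for $x\in\partial Z$. Now apply Proposition 3.3. □

**PROPOSITION 3.8** (Removal for $C^1$ functions). *Let $\beta>0$, let $f$ be a $C^1$ initial function, and let $E$ be a compact set disjoint from $G$. Then $P(t)\cap E=\emptyset$ for all large $t$.*

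*Proof.* Let $x_0\in E$ be a critical point of $f$, and let $y\in G$. For $h>0$ put $z=x_0+h(x_0-y)$, so that $x_0=(z+hy)/(1+h)$. Since $f(z)=f(x_0)+o(h)$ and $f(y)<f(x_0)$, we can fix $h$ with

$$\frac{f(z)+hf(y)}{1+h}<f(x_0).$$

Hence there is an affine function $\ell$ with $\ell(y)>f(y)$, $\ell(z)>f(z)$ and $\ell(x_0)<f(x_0)$.

Choose coordinates in which $y$ and $z$ are the points $(\pm R,0)$, and take $R'=R$. The two quadratic expressions in (7) are nonnegative on $Z$ and on $\partial Z$, respectively, and vanish there only at $y$ and $z$. Near these two points $f<\ell$. By compactness, (7) holds for large $A$.

Because $\beta>0$, we have $\eta(t)\to0$. Proposition 3.7 then gives $u(t,x_0)<f(x_0)$ for large $t$. Thus the increasing open sets $\{u(t,\cdot)<f\}$ cover the compact set of critical points of $f$ in $E$, and one of them contains it. Every point of $P(t)$ is a critical point of $f$, so the proposition follows. □

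**PROPOSITION 3.9** (Stationary smooth functions). *Suppose that $\beta$ vanishes at some positive number. Then there is a $C^\infty$ initial function $f$ that has a non-global minimum and satisfies $u(t,\cdot)=f$ for all $t$. It can be taken to be $|x|^2$ plus a compactly supported function of arbitrarily small supremum norm.*

*Proof.* Choose $\eta\in(0,1)$ with $\beta(\eta)=0$. For $0\le h\le1$ let $q_h(x)=(h^2+|x|^2)^{(1-\eta)/2}$. When $h>0$, the Hessian $D^2q_h$ is a positive multiple of

$$I-(1+\eta)\frac{xx^{\mathsf T}}{h^2+|x|^2}.$$

This matrix is at least $I-(1+\eta)ee^{\mathsf T}$ for a unit vector $e$. Therefore $F(D^2q_h)=0$.

Let $\chi\ge0$ be smooth, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Fix $z$ with $|z|=3$, and put

$$f_h(x)=|x|^2+\epsilon\,(\chi q_h)(x-z).$$

On $|x|\ge1$, the Hessian of $\chi q_h$ is bounded uniformly in $h$. For any sufficiently small $\epsilon>0$ we thus have $D^2f_h\ge0$ on $|x-z|\ge1$, for all $h$. On $|x-z|<1$ we have $D^2f_h(x)\ge\epsilon D^2q_h(x-z)$ when $h>0$. Hence $F(D^2f_h)=0$ everywhere for $h>0$, and $f_h$ is stationary.

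Fix $r\in(0,1)$ with $\epsilon r^{1-\eta}>6r$. On the sphere $|x-z|=r$,

$$f_0(x)-f_0(z)\ge\epsilon r^{1-\eta}-6r>0 .$$

By uniform convergence, $f_h>f_h(z)$ on this sphere for small $h>0$. So $f_h$ has a minimum inside the sphere. Its value is at least $4$, whereas $\min f_h=f_h(0)=0$. □

#### 3.3.3. *Removal of Minima of Continuous Functions*

At a corner or a cusp, a non-global minimum can touch the convex envelope of $f$. Its value then never decreases, and it can be removed only by opening a direction of descent next to it. This requires a stronger condition on $F$.

Suppose that $\beta>0$, and define

$$J(z)=\int_0^z\beta^{-1}(r^2/2)\,\frac{dr}{r}\in(0,\infty],\qquad z>0.$$

The number $\beta^{-1}(r^2/2)$ is the measure of $\{\eta>0:\sqrt{2\beta(\eta)}<r\}$. By Tonelli's theorem,

$$J(z)=\frac12\int_0^\infty\max\Bigl\{0,\log\frac{z^2}{2\beta(\eta)}\Bigr\}\,d\eta .$$

The integrand vanishes for large $\eta$. Consequently, for each $z>0$, the number $J(z)$ is finite if and only if

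$$\int_0^1\log\beta(\eta)\,d\eta>-\infty. \tag{8}$$

With the convention $\log0=-\infty$, condition (8) itself implies $\beta>0$. When (8) holds, $J$ is increasing and $J(0+)=0$.

**PROPOSITION 3.10** (Removal for continuous functions). *Assume (8), and let $f$ be any initial function. Suppose that $f\le f(x_0)-d$ on the ball $|x-y|\le\rho$, where $d,\rho>0$. Put*

$$L=|y-x_0|,\qquad B=\max_{|x-x_0|\le L}f(x)-f(x_0),\qquad \xi=\frac{d\rho^2}{2(B+d)L^2}.$$

*If $J(L/\sqrt T)\le\xi$, then $u(T,\cdot)<f(x_0)$ on the half-open segment $(x_0,y]$, and so $x_0\notin P(T)$.*

*Consequently, if $E$ is compact and disjoint from $G$, then $P(t)\cap E=\emptyset$ for all large $t$.*

*Proof.* Normalize so that $x_0=0$ and $f(0)=0$. Note that $\rho<L$, so $0<\xi<1/2$. The proof has three parts.

**Part I.** We construct an exact radial solution. Let

$$\Psi(z)=\int_0^ze^{-J(r)}\,dr .$$

Then $\Psi\in C^2(0,\infty)$, and

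$$-\frac{z\Psi''(z)}{\Psi'(z)}=\beta^{-1}(z^2/2),\qquad ze^{-J(z)}\le\Psi(z)\le z. \tag{9}$$

Put $V(t,x)=\Psi(r/\sqrt t)$ with $r=|x|$. For $r,t>0$, formulas (6) and (9) give

$$F(D^2V)=-\frac{V_r}{r}\cdot\frac{r^2}{2t}=-\frac{r}{2t}V_r=V_t .$$

**Part II.** We add a linear function to $f$ in order to compare it with $V$. Let $A=2(B+d)/\rho^2$ and $b=AL^2-d=AL^2(1-\xi)>0$. We claim that

$$f(x)+A\,x\cdot y\le b\qquad\text{for }|x|\le L. \tag{10}$$

For such $x$ we have $x\cdot y\le L^2-|x-y|^2/2$. If $|x-y|\le\rho$, the left side of (10) is at most $-d+AL^2$. Otherwise it is at most $B+AL^2-A\rho^2/2$. Both bounds equal $b$.

**Part III.** Let $K=\{0\le t\le T,\ |x|\le L\sqrt{t/T}\}$ and $\Omega=\{0<t<T,\ 0<|x|<L\sqrt{t/T}\}$. Define

$$W(t,x)=\frac{b\,V(t,x)}{\Psi(L/\sqrt T)}-A\,x\cdot y\quad(t>0),\qquad W(0,0)=0 .$$

Since $V\ge0$, the function $W$ is lower semicontinuous on $K$. It solves the equation in $\Omega$, by Part I and (F2). On the axis $x=0$ we have $u\le f(0)=0=W$. For $t>0$ and $|x|=L\sqrt{t/T}$, inequality (10) gives $u\le f\le b-A\,x\cdot y=W$.

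Proposition 3.3 now gives $u\le W$ on $K$. For $0<s\le1$, the bounds in (9) yield

$$u(T,sy)\le s\bigl(b\,e^{J(L/\sqrt T)}-AL^2\bigr)\le sAL^2\bigl((1-\xi)e^{\xi}-1\bigr)<0 .$$

This proves the first assertion.

For the second, fix $y\in G$ and let $d=\frac12(\min_Ef-f^*)$. Choose $\rho$ so that $f\le f^*+d$ on $|x-y|\le\rho$. These choices work for every $x_0\in E$. As $x_0$ ranges over $E$, the numbers $L$ and $B$ are bounded, so $\xi$ is bounded away from zero. Since $J(0+)=0$, one time $T$ serves for all $x_0\in E$. □

Condition (8) cannot be weakened, even for Lipschitz functions.

**PROPOSITION 3.11** (Permanent corners). *If (8) fails, there is a Lipschitz initial function with a non-global minimum that remains a strict minimum of $u(t,\cdot)$, with unchanged value, for all $t$.*

*Proof.* If $\beta(\eta_0)=0$ for some $\eta_0\in(0,1]$, put $\zeta(r)=\eta_0$. Otherwise put $\zeta(r)=\min\{1,\beta^{-1}(r^2/2)\}$. In both cases $\zeta$ is continuous and nondecreasing on $(0,\infty)$, and

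$$0<\zeta\le1,\qquad\beta(\zeta(r))\le\frac{r^2}2,\qquad\int_0^1\zeta(r)\,\frac{dr}r=\infty .$$

In the second case the divergence follows from $J\equiv\infty$. Thus $H(r)=\int_1^r\zeta(s)\,ds/s$ increases from $-\infty$ to $+\infty$. Define

$$p(t,r)=\frac1{1+e^{t+H(r)}},\qquad w(t,x)=\int_0^{|x|}p(t,s)\,ds .$$

For each $t$ we have $p(t,0+)=1$ and $p(t,\infty)=0$. Hence

$$w(t,x)=|x|+o(|x|)\ \text{ as }x\to0,\qquad w(t,x)=o(|x|)\ \text{ as }|x|\to\infty. \tag{11}$$

We show that $w$ is a subsolution. Put $q=p(1-p)$. Then $p_t=-q$ and $p_r=-q\zeta/r$. Since $|q_r|=|1-2p|\,q\zeta/r\le q/r$, the ratio $q/r$ is nonincreasing in $r$. At $|x|=r>0$ this gives

$$w_t=-\int_0^rq(t,s)\,ds\le-\frac r2\,q(t,r).$$

On the other hand, (6) and (5) give

$$F(D^2w)=-\frac pr\,\beta\bigl((1-p)\zeta\bigr)\ge-\frac qr\,\beta(\zeta)\ge-\frac r2\,q .$$

So $w_t\le F(D^2w)$ for $x\ne0$. By (11), no test function touches $w$ from above at a point $(t,0)$. Therefore $w$ is a subsolution.

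Adding a linear function and taking the maximum with a constant both preserve subsolutions. Thus

$$\mu(t,x)=\max\{w(t,x)-x_1/2,\,-1\}$$

is a subsolution. The function $f=\mu(0,\cdot)$ is Lipschitz and $f(0)=0$. By (11), it attains its infimum $-1$. Comparison gives $\mu\le u\le f$. Hence $u(t,0)=0$ and $u(t,x)\ge|x|/2+o(|x|)$ as $x\to0$, for every $t$. □

Propositions 3.4–3.11 together prove the main result.

**THEOREM 3.12** (Preservation, creation and removal of minima). *Let $F$ be admissible. For every initial function, the global minima and the optimal value are preserved under (4). In addition:*

1. *$M(t)=P(t)$ holds for all initial functions and all $t$ if and only if $\kappa=0$. In that case the sets $M(t)$ decrease with $t$, and the set of global minima of $u(t,\cdot)$ is exactly $G$.*
2. *$\bigcap_tP(t)=G$ holds for all $C^1$ initial functions if and only if $\beta>0$. The criterion is the same for $C^\infty$ initial functions.*
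3. *$\bigcap_tP(t)=G$ holds for all initial functions if and only if $\int_0^1\log\beta(\eta)\,d\eta>-\infty$. The criterion is the same for Lipschitz initial functions.*

*When the criterion in 2 or 3 holds and $f$ belongs to the corresponding class, each compact set disjoint from $G$ is disjoint from $P(t)$ for all large $t$.*

*Remark 3.1.* If a continuous cost function attains its infimum but grows faster than every polynomial, the theorem can be applied to $\arctan f$. This is an initial function with the same local and global minima as $f$.

### 3.4. EXAMPLES

Let $g:[0,1]\to[0,\infty)$ be continuous with $g(0)=0$. Denote the eigenvalues of $X$ by $\lambda_1\le\dots\le\lambda_n$, and put

$$F_g(X)=\min_{0\le a\le1}\bigl\{a\lambda_1+g(a)(\lambda_2+\dots+\lambda_n)\bigr\}.$$

Each eigenvalue is a monotone Lipschitz function of $X$, so $F_g$ is admissible. The choices $g(a)=a$, $g(a)=0$ and $g(a)=a^2$ give (1), (2) and (3), respectively.

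For $n=1$ all these equations coincide, with $\kappa=0$ and $\beta(\eta)=\eta$. For $n\ge2$,

$$\beta(\eta)=\max_{0\le a\le1}\{a\eta-(n-1)g(a)\},\qquad k(\gamma)=\max_{0\le a\le1}\{a-(\gamma-n+1)g(a)\}. \tag{12}$$

Letting $\gamma\to\infty$ gives $\kappa=\max\{a:g(a)=0\}$. Theorem 3.12 now yields Table 1.

*Table 1.* Four smoothing equations in dimension $n\ge2$

| $g(a)$ | Equation | $\kappa$ | $\beta(\eta)$ for $0<\eta\le1$ | No creation | Removal, $C^1$ | Removal, continuous |
|---|---|---|---|---|---|---|
| $a$ | (1) | $0$ | $0$ | yes | no | no |
| $0$ | (2) | $1$ | $\eta$ | no | yes | yes |
| $a/(1-\log a)$ | | $0$ | in $(0,\ \eta e^{1-(n-1)/\eta}]$ | yes | yes | no |
| $a^2$ | (3) | $0$ | $\eta^2/(4(n-1))$ | yes | yes | yes |

In the third row, the expression maximized in the formula for $\beta$ is positive exactly when $0<a<e^{1-(n-1)/\eta}$. This gives the stated bounds and shows that criteria 2 and 3 of the theorem are different.

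**COROLLARY 3.13.** *Let $n\ge1$, and let $f$ be an initial function.*

1. *Under either (1) or (3), every minimum of $u(t_2,\cdot)$ is a minimum of $u(t_1,\cdot)$ with the same value, for $0\le t_1\le t_2$. At every time, the set of global minima is exactly $G$.*
2. *Under (3), $\bigcap_tM(t)=G$. If the non-global minima of $f$ lie in a compact set disjoint from $G$, then $M(t)=G$ for all large $t$. The same holds under (1) when $n=1$.*

The compactness hypothesis holds when there are finitely many non-global minima. It also holds for every coercive polynomial, because a polynomial has finitely many critical values. The global minimum need not be unique or nondegenerate.

*Remark 3.2.* On the basis of simulations, it was suggested in [10, Section 3.3] that (1) would probably make a unimodal function plus low-amplitude noise unimodal. Proposition 3.9 shows that small amplitude alone is not sufficient when $n\ge2$.

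## 4. The Time Needed to Remove a Minimum

Proposition 3.10 already gives an explicit time without any smoothness assumption. For (3) with $n\ge2$, we have $J(z)=\sqrt{2(n-1)}\,z$ for $z\le\sqrt{2(n-1)}$. Hence any $T\ge2(n-1)L^2/\xi^2$ is sufficient. We now show that, for functions with Lipschitz gradient, the worst-case time is governed by the integral of $1/\beta$.

### 4.1. DERIVATIONS

Let $f$ be an initial function with $\Lambda$-Lipschitz gradient. Let $x_0$ be a non-global minimum, and let $y\in G$. Put

$$\tau=\sup\{t:x_0\in P(t)\},\qquad L=|x_0-y|,\qquad\theta=\frac{f(x_0)-f^*}{\Lambda L^2}.$$

We call $\tau$ the **lifetime** of $x_0$ and $\theta$ its **relative gap**. Let $\Theta(\theta)$ be the supremum of $\tau/L^2$ over all such $f,\Lambda,x_0,y$ with relative gap $\theta$.

**THEOREM 4.1** (Worst-case lifetime). *Let $F$ be admissible with $\beta>0$. For $0<\theta<1/8$,*

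$$\frac1{32}\int_{4\theta}^{1/2}\frac{d\eta}{\beta(\eta)}\ \le\ \Theta(\theta)\ \le\ \frac18\int_\theta^1\frac{d\eta}{\beta(\eta)} .$$

*Proof.* Put $\sigma=2\theta$, so that $0<\sigma<1/4$.

**Part I** (upper bound). Replace $u$ by $4\Lambda^{-1}L^{-2}u(L^2t/4,Lx/2)$. This preserves the equation, $\theta$ and $\tau/L^2$, and reduces us to $\Lambda=1$ and $L=2$. After a rigid motion,

$$x_0=(-1+\sigma,0),\qquad y=(1+\sigma,0),\qquad f(y)=f(x_0)-2\sigma .$$

The gradient vanishes at both points. So $f$ lies below both $f(x_0)+\frac12|x-x_0|^2$ and $f(y)+\frac12|x-y|^2$. Expanding the squares, we obtain

$$f(x)\le\ell(x)+\tfrac12(1-|x_1|)^2+\tfrac12|x'|^2,\qquad \ell(x)=f(x_0)-\sigma(x_1+1)+\tfrac12\sigma^2 .$$

For $|x_1|\le1$ we have $(1-|x_1|)^2\le1-x_1^2$. Hence (7) holds with $R=1$, any $A>1$, and $R'=(A-1)^{-1/2}$. Note that $\ell(x_0)=f(x_0)-\sigma^2/2$. Applying Proposition 3.7 and letting $A\downarrow1$, we get

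$$u(t,x_0)-f(x_0)\le\tfrac\sigma2\bigl((2-\sigma)\eta(t)-\sigma\bigr),\qquad \eta'=-2\beta(\eta),\quad\eta(0)=1 .$$

The right side is negative once $\eta(t)\le\sigma/2=\theta$. Thus $\tau\le\frac12\int_\theta^1d\eta/\beta(\eta)$. Dividing by $L^2=4$ gives the upper bound.

**Part II** (lower bound). For $0<\eta\le1/2$, define

$$v(\eta,s)=\begin{cases}\frac38\eta-\frac18\eta^2-\frac12\eta s^2,&|s|\le\frac12,\\[2pt] \frac12\eta(1-|s|)-\frac18\eta^2,&\frac12\le|s|\le1-\frac\eta2,\\[2pt] \frac12(1-|s|)^2,&|s|\ge1-\frac\eta2 .\end{cases}$$

The values and first derivatives agree at the junctions, so $v$ is $C^1$ in $(\eta,s)$. In the three regions, $v_{ss}$ equals $-\eta$, $0$ and $1$, respectively. Moreover $v_\eta\ge0$ everywhere, and $v_\eta\ge1/8$ for $|s|\le1/2$.

Let $\eta'=-8\beta(\eta)$ with $\eta(0)=1/2$, and put

$$w(t,x)=v(\eta(t),x_1)+\tfrac12|x'|^2-\sigma x_1 .$$

We check that $w$ is a subsolution. Let a test function $\varphi$ touch $w$ from above at $(t,x)$. Then $\varphi_t=w_t=-8\beta(\eta)v_\eta$ there.

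If $|x_1|>1/2$, then $w(t,\cdot)$ is convex near $x$. Hence $D^2\varphi\ge0$ and $F(D^2\varphi)=0\ge\varphi_t$.

If $|x_1|\le1/2$, we use the convexity of $v(\eta,s)+\eta s^2/2$ in $s$. It gives $D^2\varphi\ge\operatorname{diag}(-\eta,1,\dots,1)$, and hence $F(D^2\varphi)\ge-\beta(\eta)\ge\varphi_t$.

Now take $f=w(0,\cdot)$. This function is coercive and has a $1$-Lipschitz gradient. Its critical points have $x'=0$ and $x_1\in\{-1+\sigma,\,-2\sigma,\,1+\sigma\}$. Its minima are $x_0=(-1+\sigma,0)$ and $y=(1+\sigma,0)$, and $f(x_0)-f(y)=2\sigma$. Thus $y\in G$, $L=2$, and the relative gap is $\theta$.

By comparison, $w\le u\le f$. As long as $\eta(t)>2\sigma=4\theta$, we have $w(t,\cdot)=f$ near $x_0$, and so $x_0\in P(t)$. Therefore $\tau\ge\frac18\int_{4\theta}^{1/2}d\eta/\beta(\eta)$. Dividing by $4$ completes the proof. □

### 4.2. DISCUSSIONS

Let $n\ge2$ and $\theta\to0$. By Theorem 4.1, $\Theta(\theta)$ is of order $\log(1/\theta)$ for (2) and of order $n/\theta$ for (3), with absolute constants. Some slowdown is unavoidable if creation is to be excluded, but the extra factor can be made to grow as slowly as one wishes.

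**COROLLARY 4.2.** *Let $n\ge2$.*

1. *If $F$ is admissible with $\kappa=0$ and $\beta>0$, then $\Theta(\theta)/\log(1/\theta)\to\infty$ as $\theta\to0$.*
2. *Let $\alpha$ be an increasing homeomorphism of $[0,1]$ with $\alpha(\eta)\ge\eta$. There is an admissible $F$ that satisfies $\kappa=0$ and (8), and for which*
$$\Theta(\theta)\le\frac{\log(1/\theta)}{4\alpha(\theta)},\qquad0<\theta<\tfrac18 .$$

*Proof.* For $n\ge2$ we have $\operatorname{diag}(-\eta,1,\dots,1)\ge\operatorname{diag}(-\eta,\dots,-\eta,1)$. Therefore $\beta(\eta)\le\eta\,k(1+1/\eta)$. If $\kappa=0$, then $\beta(\eta)=o(\eta)$, and the lower bound in Theorem 4.1 gives assertion 1.

For assertion 2, use $F_g$ with $g(a)=a\,\alpha^{-1}(a)/(2(n-1))$. Then $\kappa=0$, because $g$ vanishes only at $0$. Choosing $a=\alpha(\eta)$ in (12) gives $\beta(\eta)\ge\eta\alpha(\eta)/2\ge\eta^2/2$ on $[0,1]$. So (8) holds. The estimate follows from the upper bound in Theorem 4.1, since $\alpha(\eta)\ge\alpha(\theta)$ for $\eta\ge\theta$. □

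These estimates concern the evolution time of the equation. They are not bounds on the cost of solving it numerically, which on a grid grows exponentially with $n$. Our results also concern minima rather than all critical points, and saddle points may remain.

## 5. Conclusion

We have strengthened the global minima preserving property of [10] to a characterization of creation and removal of minima, for all admissible operators and for continuous cost functions of polynomial growth that attain their infimum. Creation is decided by the number $\kappa$. Removal is decided by the positivity of $\beta$ for $C^1$ cost functions, and by the integrability of $\log\beta$ for continuous ones.

Equation (3) meets all three conditions. When the non-global minima lie in a compact set disjoint from the global ones, it produces in finite time a function whose local minima are exactly the global minima of the cost function. An efficient way to evaluate this function in high dimension remains to be found.

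## Appendix A. Theory of Viscosity Solutions

We recall the definition and two published results, and then prove Propositions 3.1–3.3.

### A.1. DEFINITION OF VISCOSITY SOLUTIONS

An upper semicontinuous function $\mu$ on $[0,\infty)\times\mathbb R^n$ is a **subsolution** of $u_t=F(D^2u)$ if $\varphi_t\le F(D^2\varphi)$ at each local maximum of $\mu-\varphi$ with $t>0$, whenever $\varphi$ is $C^{1,2}$ near that point. A **supersolution** is lower semicontinuous and satisfies the reverse inequality at local minima. A **solution** is both.

The following results hold for every continuous $F$ that is nondecreasing in $X$.

**(R1)** *Comparison on bounded domains* ([6, Theorem 4.1]; see also [7, Section 8]). Let $Q$ be an open ball. If a subsolution is at most a supersolution on $(\{0\}\times\overline Q)\cup([0,T]\times\partial Q)$, then the same is true on $[0,T)\times\overline Q$.

**(R2)** *Ishii's form of Perron's method* ([6, Section 2], [7, Section 4]). Let $\mu_0\le\omega_0$ be a continuous subsolution and a continuous supersolution. Let $U$ be the pointwise supremum of all subsolutions between them. Then the upper semicontinuous envelope $\overline U$ is a subsolution, and the lower semicontinuous envelope $\underline U$ is a supersolution.

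### A.2. PROOFS OF THE COMPARISON AND EXISTENCE RESULTS

*Proof of Proposition 3.1.* Fix $T$. Choose $C$ and $m\ge1$ with $|\mu|,|\omega|\le C(1+|x|)^m$ for $t\le T$. The function $h(x)=(1+|x|^2)^m$ satisfies $\|D^2h\|\le ch$ for some constant $c$. Let $N$ be $c$ times the Lipschitz constant of $F$. For $\epsilon>0$ and $X\in S^n$,

$$F\bigl(X+\epsilon e^{Nt}D^2h\bigr)\le F(X)+\epsilon Ne^{Nt}h .$$

It follows that $\mu-\epsilon e^{Nt}h$ is a subsolution. It is at most $\omega$ at $t=0$, and also for $t\le T$ and all sufficiently large $|x|$. Apply (R1) on large balls, and let $\epsilon\to0$ and $T\to\infty$. □

*Proof of Proposition 3.2.* The constant $f^*$ is a subsolution. The time-independent function $f$ is a supersolution, because a test function touching it from below has $\varphi_t=0\ge F(D^2\varphi)$. Let $U$ be given by (R2) with $\mu_0=f^*$ and $\omega_0=f$.

Fix $x_0$ and $\epsilon>0$. Since $f$ is continuous and bounded below, there is $C>0$ with $f(x_0)-\epsilon-C|x-x_0|^2\le f(x)$ for all $x$. Then

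$$\max\bigl\{f^*,\ f(x_0)-\epsilon-C|x-x_0|^2+2CF(-I)\,t\bigr\}$$

is a continuous subsolution between $f^*$ and $f$. Hence $\underline U(0,x_0)\ge f(x_0)-\epsilon$. Since also $\overline U\le f$, both envelopes equal $f$ at $t=0$.

Proposition 3.1 gives $\overline U\le\underline U$. So $U$ is a continuous solution with $f^*\le U\le f$. Uniqueness follows from the same proposition. □

### A.3. PROOF OF THE BARRIER RESULT

*Proof of Proposition 3.3.* Suppose that $u>W$ somewhere in $K\cap\{t<T\}$. For small $\epsilon>0$, the function

$$u-W-\frac{\epsilon}{T-t}$$

has a positive supremum on that set. It is upper semicontinuous and tends to $-\infty$ uniformly as $t\to T$, so the supremum is attained. By the boundary hypothesis, it is attained in $\Omega$. At that point the subsolution property of $u$ gives

$$W_t+\frac{\epsilon}{(T-t)^2}\le F(D^2W),$$

which contradicts $W_t\ge F(D^2W)$. The second assertion is proved in the same way, using the supersolution property of $u$. □
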